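# Trust-region path-following methods can stall on monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study the residual regularization path-following method of Luo, Zhang and Xiao in the form in which they analyze it, that is, in exact arithmetic and without a diagonal shift of the matrix. Their convergence proof assumes a centrality condition which the method never tests. We show that this assumption cannot be removed. From its default starting point, the method stalls on a strictly feasible monotone problem of order three and on a linear program with five variables, both with real data. The iterates circle three boundary points and the complementarity gap stays away from zero. Moreover, there are rational problems of order three on which halving the gap takes a number of iterations exponential in the bit length. In the other direction, the method converges from every positive starting point on a feasible monotone problem if the order is at most two, or if the matrix is symmetric or positive definite. Finally, suppose that a step of length $\alpha$ must preserve a fraction $\psi(\alpha)$ of every variable. Then convergence on all feasible monotone problems is restored if $\psi(\alpha)/\alpha\to\infty$ as $\alpha\to0$, and it fails from a suitable starting point if $\psi(\alpha)=O(\alpha)$.

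**Keywords** Path-following method · trust-region updating strategy · complementarity · counterexample · lower bound

**Mathematics Subject Classification** 90C33 · 90C51 · 65K05

## 1 Introduction

The subject of this article is the monotone linear complementarity problem

$$y=Mx+q,\qquad x\circ y=0,\qquad (x,y)\ge0. \tag{1}$$

Here $M\in\mathbb R^{n\times n}$ is positive semi-definite but not necessarily symmetric, and $\circ$ is the componentwise product. Path-following methods for (1) usually keep their iterates in a neighborhood of the central path [6, 13, 14]. For linear programming, Kojima, Megiddo and Mizuno [5] gave convergent rules which instead compute the step length from the distance to the boundary.

Luo, Zhang and Xiao [9] do neither. They double or halve a time step, and accept a trial point if it is positive and passes a trust-region ratio test. Their method solves all of their NETLIB test problems. However, their convergence results [9, Theorems 3.1 and 3.2] assume that, for some fixed $\gamma>0$,

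$$x_iy_i\ge\gamma\mu,\qquad i=1,\dots,n, \tag{2}$$

along every step, where $\mu$ is the regularization parameter. The related method of Luo and Yao [8] is analyzed under an assumption of the same type. It is natural to ask whether (2) is only a convenience of the proof.

The closest earlier counterexamples concern other directions or other problem classes. Mascarenhas [10] showed that primal affine scaling can fail for long steps, and Cartis [3] showed that a corrected primal-dual direction can fail. There are also failures for nonconvex programs [12], for programs with complementarity constraints [7], and for affine scaling in semidefinite programming [11]. The lower bound of [1] is exponential in the dimension, but its data have exponential length. We know of no earlier stalling example for (1) with the plain Newton direction, a fixed positive centering parameter and a common step that goes almost to the boundary.

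In this paper, we give such examples and determine how far (2) can be weakened. As in the analysis of [9], the matrix is not shifted.

- From its default starting point, the method stalls on a strictly feasible problem with $n=3$ (Theorem 4.1). It also stalls on a linear program of the block form used in the tests of [9] (Theorem 4.2).
- On feasible problems it cannot stall if $n\le2$, or if $M$ is symmetric or positive definite. It also cannot converge to a non-solution (Theorem 3.1).
- A margin to the boundary that is large compared with the step length restores convergence (Theorem 3.1). No constant multiple of the step length does so for all starting points (Theorem 4.3).
- For $n=3$ and rational data of length $L$, halving the gap can take $2^{\Omega(L)}$ iterations, although (2) holds along them with $\gamma=2^{-O(L)}$ (Theorem 4.4).

The article proceeds as follows. Section 2 states the method and constructs cyclic Newton sequences. Section 3 contains the convergence analysis, and section 4 the counterexamples and the lower bound. Section 5 lists the limitations. Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. A point $z=(x,y)$ with $y=Mx+q$ is *feasible* if $z\ge0$ and *strictly feasible* if $z>0$.

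## 2 Path-following methods and cyclic sequences

### 2.1 The method and its time-stepping control

At a point $z^k=(x^k,y^k)>0$, we set

$$r^k=y^k-Mx^k-q,\qquad w^k=x^k\circ y^k,\qquad \mu_k=\frac{e^Tw^k+\|r^k\|}{2n},\qquad \tau_k=\sigma_k\mu_k .$$

The Newton direction $\Delta z^k$ is the solution of

$$-M\Delta x^k+\Delta y^k=-r^k,\qquad y^k\circ\Delta x^k+x^k\circ\Delta y^k=\tau_ke-w^k. \tag{3}$$

This system is nonsingular for positive semi-definite $M$ and $z^k>0$ [4, Lemma 5.9.8]. For a step length $\alpha$, the ratio of the actual to the predicted reduction of $\mu$ is

$$\rho=1-\frac{\alpha(\Delta x^k)^T\Delta y^k}{(2-\sigma_k)n\mu_k}. \tag{4}$$

We state the method with an additional margin function $\psi:(0,1)\to[0,1/2]$. The index $k$ counts accepted steps.

**Algorithm 1.** Choose $z^0>0$ and set $\Delta t=1/100$. For $k=0,1,\dots$:

1. If $k=0$ or $\|x^k-x^{k-1}\|_\infty>0.1$, set $\sigma_k=\min\{0.5,\mu_k\}$. Otherwise set $\sigma_k=\min\{0.1,\mu_k\}$. Solve (3).
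2. With $\alpha=\Delta t/(1+\Delta t)$, halve $\Delta t$ until $z^k+\alpha\Delta z^k>\psi(\alpha)z^k$ and $\rho\ge10^{-6}$.
3. Set $\alpha_k=\alpha$ and $z^{k+1}=z^k+\alpha_k\Delta z^k$. Double $\Delta t$ if $\rho\ge3/4$, and halve it if $\rho<1/4$.

Step 2 terminates because $\rho\to1$ as $\alpha\to0$. The *default starting point* is $x^0=10e$, $y^0=Mx^0+q$, whenever this point is positive.

For $\psi=0$, this is the method of [9] without its stopping tests and with $M_\upsilon=M$, which is the convention of [9, section 3]. The printed code uses $M_\upsilon=M+10^{-3}I$ until $\mu_k<10^{-3}$. We return to this shift in Remark 3.1 and Corollary 4.1.

We call positive points with $z^{k+1}=z^k+\alpha_k\Delta z^k$ a *Newton sequence* for the given $\alpha_k$ and $\sigma_k$. We write $(u^k,v^k)=z^{k+1}-z^k$. From (3), we have

$$y^k\circ x^{k+1}+x^k\circ y^{k+1}=(2-\alpha_k)w^k+\alpha_k\tau_ke. \tag{5}$$

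Conversely, strictly feasible points which satisfy (5) form a Newton sequence, since the solution of (3) is unique.

**Lemma 2.1.** *Consider a finite or infinite strictly feasible Newton sequence whose $\sigma_k$ are those of step 1. Let $\alpha_k=t_k/(1+t_k)$, where the $t_k$ are nonincreasing and belong to $\{2^{-j}/100: j=0,1,\dots\}$. Assume for every $k$ that*

1. $z^{k+1}>\psi(\alpha_k)z^k$;
2. $(u^k)^TMu^k\le\alpha_k\mu_k/4$;
3. *some component of $z^{k+1}$ is less than one third of the same component of $z^k$.*

*Then Algorithm 1, started at the first point, generates this sequence.*

**Proof.** A time step $\Delta t\ge2t_k$ gives $\alpha\ge\frac32\alpha_k$. By condition 3, its trial point has a negative component, so it is rejected. By conditions 1 and 2 and formula (4), the time step $t_k$ is accepted with $\rho>3/4$. Iteration $k$ begins with $\Delta t=1/100$ or $\Delta t=2t_{k-1}$. Hence the halving stops exactly at $t_k$. ∎

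For $\Lambda>0$ and a positive diagonal matrix $D$, we will use the scaling

$$(M,q,x,y)\mapsto(\Lambda DMD,\ \Lambda Dq,\ D^{-1}x,\ \Lambda Dy). \tag{6}$$

It preserves strictly feasible Newton sequences, their $\alpha_k$ and $\sigma_k$, and conditions 1–3. It multiplies $\mu_k$ by $\Lambda$.

### 2.2 The cyclic lifting

We define

$$P=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\qquad R=P-P^T.$$

The skew-symmetric matrix $R$ is the payoff matrix of rock-paper-scissors. Circulant matrices were used in [2] to make the Newton-min method cycle. Here we add $R$ to a problem with three identical indices, and turn a convergent Newton sequence into a circling one. Both lemmas below use the standard contraction argument on sequence spaces, known as the Lyapunov–Perron method.

We call a vector *balanced* if its first three components are equal. We call a matrix $K$ balanced if it is positive semi-definite, its first three rows are equal, and its first three columns are equal. For summable step lengths, we write $s_k=\sum_{j\ge k}\alpha_j$.

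**Lemma 2.2.** *Let $K$, $x^*>0$ and $y^*>0$ be balanced, and let $q=y^*-Kx^*$. Let $\alpha_k=t_k/(1+t_k)$, where $t_k>0$ and $\sum t_k<\infty$. Let each $\sigma_k$ be given by one of finitely many smooth functions of $\mu_k$. Denote by $N_k(x)$ the resulting direction $\Delta x$ at the point $(x,Kx+q)$.*

*Then the problem $(K,q)$ has a balanced, strictly feasible Newton sequence $\bar z^k$, defined for all large $k$, such that*

$$\bar x^k=x^*-\sum_{j\ge k}\alpha_jN_j(x^*)+O(s_k^2). \tag{7}$$

*If $\sigma_k$ is constant and $t_{k+1}=t_k/2$, then $\bar x^k=x^*+at_k+\hat at_k^2+O(t_k^3)$ for some vectors $a$ and $\hat a$.*

**Proof.** The maps $N_k$ are uniformly bounded and uniformly Lipschitz on a closed ball around $x^*$. They preserve balanced vectors, because the solution of (3) is unique and (3) is invariant under permutations of the first three indices. Hence, for large $k_0$, the map

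$$(x^k)_{k\ge k_0}\mapsto\Big(x^*-\sum_{j\ge k}\alpha_jN_j(x^j)\Big)_{k\ge k_0}$$

is a contraction, in the supremum norm, of the balanced sequences in this ball. Its fixed point is a Newton sequence with $\bar x^k=x^*+O(s_k)$. Substituting this estimate into the sum gives (7).

In the last case, all $N_j$ equal one map $N$, and (7) gives $\bar x^j=x^*-2t_jN(x^*)+O(t_j^2)$. A second substitution and a summation of geometric series give the expansion. ∎

From now on, the first three components of $x^*$ and $y^*$ equal one. We denote the first components of $\bar x^k$ and $\bar y^k$ by $\xi_k$ and $\eta_k$, and we set

$$g_k=\xi_k-\eta_k,\qquad h_k=\alpha_k\tau_k/3.$$

For numbers $b_k$ and $c_k$, we define $d_k=c_k-2b_k-g_k$ and

$$X^k=(\xi_k-b_k+d_k,\ \ \xi_k+\eta_k-b_k-2d_k,\ \ c_k),\qquad Y^k=3(\eta_k-b_k-d_k,\ b_k,\ d_k).$$

A direct computation gives

$$e^TX^k=3\xi_k,\qquad Y^k=RX^k+\eta_ke. \tag{8}$$

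If $b_k,c_k\to0$, then $X^k\to(1,2,0)$ and $Y^k\to(3,0,0)$. We define the two defects

$$\begin{aligned}
E_k^1&=X_2^kd_{k+1}+b_kc_{k+1}-(2-\alpha_k)X_2^kb_k-h_k,\\
E_k^2&=\tfrac13c_kY_1^{k+1}+d_kX_1^{k+1}-(2-\alpha_k)c_kd_k-h_k.
\end{aligned} \tag{9}$$

**Lemma 2.3.** *Assume that $(\bar b_k,\bar c_k)\to0$ has defects $|E_k^1|,|E_k^2|\le\omega_k$, where $\omega_k>0$ is nonincreasing and tends to zero. Then, for all large $k$, there are $b_k$ and $c_k$ with zero defects and*

$$|b_k-\bar b_k|\le3\omega_k,\qquad |c_k-\bar c_k|\le3\omega_k.$$

*Assume further that $b_k,c_k,d_k>0$ for large $k$. Define $z^k$ by replacing the first three components of $\bar x^k$ and $\bar y^k$ with $P^kX^k$ and $P^kY^k$. Then, for large $k$, these points form a strictly feasible Newton sequence for $(M,q)$, where*

$$M=K+\operatorname{diag}(R,0).$$

*This sequence has the same $\alpha_k$, $\sigma_k$ and $\mu_k$ as $\bar z^k$, and it satisfies conditions 2 and 3 of Lemma 2.1.*

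**Proof.** We use the norm $\sup_{k\ge k_1}\|f_k\|_\infty/\omega_k$ on sequences. Since $\omega_k$ is nonincreasing, the shift $(f_k)\mapsto(f_{k+1})$ has norm at most one. As $k\to\infty$, the derivative of (9) with respect to the unknowns tends to

$$\mathcal L(b,c)_k=(2c_{k+1}-4b_{k+1}-4b_k,\ \ 2c_k-2b_k).$$

The equation $\mathcal L(b,c)=(f^1,f^2)$ is equivalent to

$$b_k=-\tfrac12b_{k+1}+\tfrac14(f^2_{k+1}-f^1_k),\qquad c_k=b_k+\tfrac12f^2_k.$$

Hence $\mathcal L$ is invertible and $\|\mathcal L^{-1}\|\le3/2$.

For large $k_1$, the derivative of $E=(E^1,E^2)$ differs from $\mathcal L$ by at most $1/3$ on the ball of radius 3 around $(\bar b,\bar c)$. On this ball, $(b,c)\mapsto(b,c)-\mathcal L^{-1}E(b,c)$ is a contraction with constant $1/2$. It moves the center by at most $3/2$, so it has a fixed point in the ball. This proves the first assertion.

Since $K$ is balanced, (8) gives $Kx^k=K\bar x^k$. Since $R$ commutes with $P$, (8) also shows that $y^k=Mx^k+q$. Furthermore, $(X^k)^TY^k=3\xi_k\eta_k$, so $\mu_k$ is unchanged.

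It remains to verify (5) for the first three indices. There it reads

$$Y^k\circ PX^{k+1}+X^k\circ PY^{k+1}=(2-\alpha_k)X^k\circ Y^k+3h_ke. \tag{10}$$

The second and third equations of (10) are $E^1_k=0$ and $E^2_k=0$. By (8) and the skew-symmetry of $R$, the sum of all three equations is

$$3(\eta_k\xi_{k+1}+\xi_k\eta_{k+1})=3(2-\alpha_k)\xi_k\eta_k+9h_k.$$

This holds by (5) for $\bar z^k$. Therefore the first equation holds as well.

Finally, $(u^k)^TMu^k=(\bar x^{k+1}-\bar x^k)^TK(\bar x^{k+1}-\bar x^k)=O(\alpha_k^2)$, which gives condition 2. In each step, one component of $x$ moves from $X_2^k\to2$ to $c_{k+1}\to0$, which gives condition 3. ∎

## 3 Convergence analysis

In this section, problem (1) has a feasible point and $z^0>0$ is arbitrary. By the ratio test, $\mu_{k+1}\le(1-10^{-6}\alpha_k/2)\mu_k$. We say that Algorithm 1 *stalls* if $\mu_k\downarrow\mu_*>0$. The following three lemmas show that a stall requires the products $x_iy_i$ to jump.

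From (3), we have $r^k=\theta_kr^0$ with $\theta_k=\prod_{j<k}(1-\alpha_j)$. We also have

$$w^{k+1}=(1-\alpha_k)w^k+\alpha_k\tau_ke+u^k\circ v^k,\qquad u_i^kv_i^k\le\frac{\alpha_k^2(\tau_k-w_i^k)^2}{4w_i^k}, \tag{11}$$

$$v^k=Mu^k-\alpha_k\theta_kr^0. \tag{12}$$

The inequality in (11) is $4ab\le(a+b)^2$, applied to $a=y_i^ku_i^k$ and $b=x_i^kv_i^k$.

**Lemma 3.1.** *Assume that Algorithm 1 stalls. Then $\sum\alpha_k<\infty$, $\theta_k\downarrow\theta_*>0$, and $\tau_k\ge\underline\tau$ for some $\underline\tau>0$. The sequence $z^k$ is bounded. Furthermore,*

$$(u^k)^Tv^k=O(\alpha_k),\qquad (u^k)^TMu^k=O(\alpha_k),\qquad \liminf_{k\to\infty}\min_iw_i^k=0.$$

**Proof.** The decrease of $\mu_k$ gives $\sum\alpha_k<\infty$, and hence $\theta_*>0$. We can take $\underline\tau=\mu_*\min\{0.1,\mu_*\}$.

Boundedness follows by the usual argument [13, 14]. Let $\check z$ be feasible, and set $\tilde z=\theta_kz^0+(1-\theta_k)\check z$. This point has the same residual as $z^k$, so $(x^k-\tilde x)^T(y^k-\tilde y)\ge0$. Consequently,

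$$\theta_*\big((y^0)^Tx^k+(x^0)^Ty^k\big)\le2n\mu_0+\tilde x^T\tilde y,$$

and the right-hand side is bounded.

The ratio test gives $(u^k)^Tv^k\le2n\mu_0\alpha_k$. Equation (12) gives $(u^k)^Tv^k=(u^k)^TMu^k+O(\alpha_k)$. Since $(u^k)^TMu^k\ge0$, both quantities are $O(\alpha_k)$.

Suppose that the products were bounded away from zero. Then the iterates would lie in a compact subset of the open orthant, and $\Delta z^k$ would be bounded. Every sufficiently small time step would then be accepted with $\rho\ge3/4$, uniformly in $k$. This would bound $\Delta t$ from below, which contradicts $\alpha_k\to0$. ∎

**Lemma 3.2.** *If Algorithm 1 stalls, then $u^k\circ v^k$ does not tend to zero.*

**Proof.** Assume that $u^k\circ v^k\to0$. Then $w^{k+1}-w^k\to0$ by (11). Among the zero sets of the limit points of $w^k$, we choose one, $S$, which is maximal under inclusion. By Lemma 3.1, $S$ is nonempty. Let $T$ be its complement, and let $\Phi_k=\sum_{i\in S}w_i^k$.

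By maximality, there is a $\delta>0$ such that, for large $k$, the inequality $\Phi_k\le\delta$ implies $w_j^k\ge\delta$ for all $j\in T$. For these $k$, (11) gives $u_j^kv_j^k\le O(\alpha_k^2)$ for $j\in T$. Summing (11) over $S$ and using (12), we obtain

$$\Phi_{k+1}\ge(1-\alpha_k)\Phi_k+\alpha_k\underline\tau-\alpha_k\theta_k(r^0)^Tu^k-O(\alpha_k^2). \tag{13}$$

Firstly, we estimate the rate of convergence of $w^k$. Let $\Psi_k=\min\{\Phi_k,\delta/2\}$. For large $k$, we have $\Psi_{k+1}\ge\Psi_k-C\alpha_k$ with a constant $C$. Indeed, this follows from (13) if $\Phi_k\le\delta$, and from $\Phi_{k+1}-\Phi_k\to0$ otherwise. Since $\liminf\Psi_k=0$, we get $\Psi_k\le Cs_k$. Thus $\Phi_k=O(s_k)$, and (13) holds for all large $k$.

For $j\in T$, (11) now gives $w_j^{k+1}\le w_j^k+O(\alpha_k)$. Hence $w_j^k$ converges to some $w_j^*\ge\delta$, and $w_j^k\ge w_j^*-O(s_k)$. We set $w_i^*=0$ for $i\in S$. By (11) and Lemma 3.1, $e^T(w^{k+1}-w^k)=O(\alpha_k)$, so $e^T(w^k-w^*)=O(s_k)$. Together these estimates give $w^k-w^*=O(s_k)$.

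Then, we estimate the residual term in (13). Let $\epsilon_k=\theta_k-\theta_*$, so that $\epsilon_k-\epsilon_{k+1}=\alpha_k\theta_k$ and $\theta_*s_k\le\epsilon_k\le s_k$. Every limit point $z^*$ of $z^k$ satisfies

$$x^*\circ y^*=w^*,\qquad y^k-y^*=M(x^k-x^*)+\epsilon_kr^0.$$

By monotonicity and the arithmetic-geometric mean inequality, we have, uniformly in $z^*$,

$$\epsilon_k(r^0)^T(x^k-x^*)\le(x^k-x^*)^T(y^k-y^*)\le\sum_i\Big(\sqrt{w_i^k}-\sqrt{w_i^*}\Big)^2=\Phi_k+O(\epsilon_k^2).$$

We apply this at the index $k+1$, with $z^*$ a limit point nearest to $z^k$. Since $\|z^k-z^*\|\to0$, we obtain

$$(r^0)^Tu^k\le\Phi_{k+1}/\epsilon_{k+1}+o(1).$$

Finally, we substitute this into (13). For large $k$, we get $\Phi_{k+1}\epsilon_k/\epsilon_{k+1}\ge\Phi_k+\alpha_k\underline\tau/2$, and therefore

$$\frac{\Phi_{k+1}}{\epsilon_{k+1}}\ge\frac{\Phi_k}{\epsilon_k}+\frac{\underline\tau}{2}\,\frac{\alpha_k}{s_k}.$$

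The series $\sum\alpha_k/s_k$ diverges, because each of its tails is at least one. This contradicts $\Phi_k=O(\epsilon_k)$. ∎

**Lemma 3.3.** *Assume that Algorithm 1 stalls. Then there are an index $i$, a constant $\delta>0$ and infinitely many $k$ along which*

$$u_i^kv_i^k\ge\delta,\qquad x_i^k+y_i^k=O(\alpha_k),\qquad w_i^{k-1}=O(\alpha_k),\qquad \max\{x_i^{k-1},y_i^{k-1}\}\ge\delta.$$

**Proof.** The first property follows from Lemma 3.2 and $(u^k)^Tv^k\to0$. By (11), it implies $w_i^k=O(\alpha_k^2)$ and $w_i^{k+1}\ge\delta$. Since the iterates are bounded, $x_i^{k+1}$ and $y_i^{k+1}$ are bounded away from zero. The right-hand side of the $i$-th equation of (5) is $O(\alpha_k)$, so the second property follows.

For the preceding step, (5) gives

$$y_i^{k-1}x_i^k+x_i^{k-1}y_i^k=(2-\alpha_{k-1})w_i^{k-1}+\alpha_{k-1}\tau_{k-1}.$$

The left-hand side is at most $\max\{x_i^{k-1},y_i^{k-1}\}\cdot O(\alpha_k)$, which gives the third property. The time step at most doubles, so $\alpha_k\le2\alpha_{k-1}$ and the right-hand side is at least $\underline\tau\alpha_k/2$. This gives the fourth property after decreasing $\delta$. ∎

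**Theorem 3.1.** *Assume that the monotone problem (1) has a feasible point, and let $z^0>0$ be arbitrary. Then Algorithm 1 satisfies $\mu_k\to0$ in each of the following cases:*

- *(a) $u^TMu=0$ implies $u\circ Mu=0$; this holds if $M$ is symmetric or positive definite;*
- *(b) $n\le2$;*
- *(c) $\psi(\alpha)/\alpha\to\infty$ as $\alpha\to0$;*
- *(d) $x^{k+1}-x^k\to0$.*

*In these cases, every limit point of $z^k$ solves (1).*

**Proof.** Assume that the method stalls. We pass to a subsequence of the indices in Lemma 3.3 along which $z^{k-1}$, $z^k$ and $z^{k+1}$ converge. Let $(u,v)$ and $(u',v')$ be the limits of $(u^k,v^k)$ and $(u^{k-1},v^{k-1})$. By (12) and Lemmas 3.1 and 3.3,

$$v=Mu,\qquad v'=Mu',\qquad u^TMu=(u')^TMu'=0,\qquad u_iv_i\ge\delta.$$

This contradicts (a) and (d).

In case (c), Lemma 3.3 shows that a variable falls from at least $\delta$ to $O(\alpha_k)$ in step $k-1$. Since $\alpha_k\le2\alpha_{k-1}$, the acceptance test gives $\psi(\alpha_{k-1})=O(\alpha_{k-1})$. This is a contradiction.

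The case $n=1$ is contained in (a). Let $n=2$ and $i=1$. By Lemma 3.3, $u_1>0$ and $v_1>0$. Moreover, one of $u_1'$ and $v_1'$ is negative and the other is zero. Since $u^Tv=(u')^Tv'=0$, we obtain $u_2v_2\le-\delta$ and $u_2'v_2'=0$.

By (11) and $w_2^{k+1}>0$, it follows that $\lim w_2^{k-1}=\lim w_2^k\ge\delta$. Thus $x_2^{k-1}$ and $y_2^{k-1}$ have positive limits $x_2'$ and $y_2'$. Equation (3) gives $y_2'u_2'+x_2'v_2'=0$. Together with $u_2'v_2'=0$, this yields $u_2'=v_2'=0$. Therefore

$$u^T(M+M^T)u'=u^Tv'+v^Tu'=u_1v_1'+v_1u_1'<0.$$

But $u^TMu=0$ implies $(M+M^T)u=0$, which is a contradiction. The last assertion follows from the definition of $\mu_k$. ∎

**Remark 3.1.** The shifted matrix $M+10^{-3}I$ is positive definite, so the shifted problem is feasible. By case (a), the first phase of the printed code of [9] always ends if its iteration limit is removed.

## 4 Counterexamples and lower bounds

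### 4.1 Stalling from the default starting point

**Lemma 4.1.** *Let $K$ be balanced, $q=e-Ke$ and $M=K+\operatorname{diag}(R,0)$. Define $a$ and $\hat a$ by*

$$a+Ka=\tfrac32e,\qquad \hat a+K\hat a=\tfrac12e-\tfrac43\,a\circ Ka. \tag{14}$$

*Assume that $a_1=17/24$, and that $\hat g=\hat a_1-(K\hat a)_1$ satisfies $|\hat g|\le1/60$.*

*Then there is a positive diagonal matrix $D$ with the following property. Algorithm 1 with $\psi=0$, applied to $(DMD,Dq)$ from the default starting point, generates strictly feasible iterates with $\sigma_k=1/2$ and $\mu_k\downarrow1/2$. These iterates are bounded and have exactly three limit points.*

**Proof.** We apply Lemma 2.2 with $x^*=y^*=e$, $\sigma_k=1/2$ and $t=t_k=2^{-k}/100$. Then $\alpha_k=t-t^2+O(t^3)$. We first verify that the coefficients of the expansion in Lemma 2.2 satisfy (14). Since $t_{k+1}=t/2$,

$$\bar y^k\circ(\bar x^{k+1}-\bar x^k)+\bar x^k\circ(\bar y^{k+1}-\bar y^k)=-\tfrac12(a+Ka)t-\big[\tfrac34(\hat a+K\hat a)+a\circ Ka\big]t^2+O(t^3).$$

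By (3), this equals $\alpha_k(\tau_ke-\bar x^k\circ\bar y^k)$. The terms of order $t$ give the first equation of (14). Hence $\bar x^k\circ\bar y^k=(1+\frac32t)e+O(t^2)$, and

$$\alpha_k(\tau_ke-\bar x^k\circ\bar y^k)=-\big(\tfrac34t+\tfrac38t^2\big)e+O(t^3).$$

The terms of order $t^2$ give the second equation of (14). Consequently,

$$\xi_k=1+\tfrac{17}{24}t+O(t^2),\qquad \eta_k=1+\tfrac{19}{24}t+O(t^2),$$

$$g_k=-\tfrac1{12}t+\hat gt^2+O(t^3),\qquad h_k=\tfrac1{12}t+\tfrac1{24}t^2+O(t^3).$$

We try $\bar b_k=\hat bt^2$ and $\bar c_k=\hat ct^2$, and we set $\hat d=\hat c-2\hat b-\hat g$. For this choice,

$$d_k=\tfrac1{12}t+\hat dt^2+O(t^3),\qquad X_1^k=1+\tfrac{19}{24}t+O(t^2),\qquad X_2^k=2+\tfrac43t+O(t^2).$$

Substituting these expansions into (9), we find that the terms of order $t$ cancel, and

$$E_k^1=\big(\tfrac12\hat d-4\hat b+\tfrac1{72}\big)t^2+O(t^3),\qquad E_k^2=\big(\hat c+\hat d-\tfrac5{576}\big)t^2+O(t^3).$$

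Both coefficients vanish for

$$\hat b=\tfrac1{18}\big(\tfrac{37}{576}-\hat g\big),\qquad \hat c=\tfrac49\big(\tfrac{41}{2304}+\hat g\big).$$

These numbers are positive because $|\hat g|\le1/60$. We apply Lemma 2.3 with $\omega_k$ a constant multiple of $t_k^3$. It gives $b_k,c_k,d_k>0$ for large $k$, and hence a strictly feasible Newton sequence $z^k$ for $(M,q)$. This sequence has three limit points, and $\mu_k=\frac12+\frac34t+O(t^2)$.

We start at a large index $k_1$ and apply (6) with $\Lambda=1$ and $D=\operatorname{diag}(x^{k_1})/10$. The first point then becomes the default starting point. The entries of $D$ are at most $0.3$ and $\|u^k\|_\infty\to2$, so every scaled displacement exceeds $0.1$. Since $\mu_k>1/2$, step 1 selects $\sigma_k=1/2$. Lemma 2.1 completes the proof. ∎

**Theorem 4.1.** *Let*

$$M=\frac1{51}\begin{bmatrix}19&70&-32\\-32&19&70\\70&-32&19\end{bmatrix},\qquad q=-\frac2{17}e.$$

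*There is a real positive diagonal matrix $D$ such that Algorithm 1 with $\psi=0$ stalls on $(DMD,Dq)$ from the default starting point, with $\mu_k\downarrow1/2$. This problem is monotone and strictly feasible. Its solution is unique and strictly complementary. In the unscaled variables, the limit points of the iterates are*

$$x=P^j(1,2,0)^T,\qquad y=P^j(3,0,0)^T,\qquad j=0,1,2.$$

*By Theorem 3.1, the order three is the smallest possible.*

**Proof.** We have $M=K+R$ and $q=e-Ke$, where $K=\frac{19}{51}ee^T$. Since $Ke=\frac{19}{17}e$, equation (14) gives

$$a=\tfrac{17}{24}e,\qquad \hat a=-\tfrac{17}{36}\cdot\tfrac{107}{432}e,\qquad \hat g=\tfrac{107}{7776}<\tfrac1{60}.$$

Thus Lemma 4.1 applies. The principal minors of $M$ are $19/51$, $1$ and $57/17$. They are positive, so the solution is unique [4]. In the unscaled variables, it is $x=\frac2{19}e$, $y=0$. ∎

The stall is not caused by timid steps. Each accepted step covers a fraction of the distance to the boundary, and this fraction tends to one. The stall is not caused by the ratio test either, as the next theorem shows.

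**Theorem 4.2.** *There are real data $A\in\mathbb R^{5\times5}$ and $f\in\mathbb R^5$ such that Algorithm 1 with $\psi=0$ stalls from the default starting point on the strictly feasible problem*

$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}f\\f\end{bmatrix}.$$

*This is the optimality system of the linear program $\min\{f^Tx:Ax+f\ge0,\ x\ge0\}$. Throughout the run, $\sigma_k=1/2$ and every trial step has $\rho=1$.*

**Proof.** We construct a skew-symmetric matrix $K$ of order five which satisfies Lemma 4.1. Let $\delta=\sqrt{539/384}$ and

$$a=\big(\tfrac{17}{24},\tfrac{17}{24},\tfrac{17}{24},\tfrac34+\delta,\tfrac34+\delta\big)^T,\qquad p=\tfrac32e-a,\qquad m=\tfrac14e-\tfrac23\,a\circ p.$$

Then $a^Tp=0$, so $e^Tm=5/4$. Also $m_4=m_5=467/576$, so $\|m\|^2>1$. Since $15/(16\delta)<1$, there are real numbers $\ell_4\ne\ell_5$ with

$$\ell_4+\ell_5=\frac{15}{16\delta},\qquad \ell_4^2+\ell_5^2=\|m\|^2.$$

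We set $\ell=(0,0,0,\ell_4,\ell_5)^T$, $\hat a=m+\ell$ and $\hat p=m-\ell$. Then

$$\hat a^T\hat p=0,\qquad a^T\hat p+\hat a^Tp=\tfrac{15}8-2\delta(\ell_4+\ell_5)=0.$$

Hence, for $U=[a,\hat a]$ and $V=[p,\hat p]$, the matrix $U^TV$ is skew-symmetric. The matrix $U$ has rank two because $\ell_4\ne\ell_5$. With $U^+=(U^TU)^{-1}U^T$, we define

$$K=VU^+-(VU^+)^T-(U^+)^T(U^TV)U^+.$$

This matrix is skew-symmetric and balanced, and $KU=V$. Thus (14) holds with $\hat g=0$.

Lemma 4.1 gives a stalling run for a problem $(A,f)$ with $A^T=-A$. Its duplicate $((x^k,x^k),(y^k,y^k))$ is a run for the problem in the statement, with the same $\mu_k$, $\sigma_k$ and $\alpha_k$. Finally, $(\Delta x^k)^T\Delta y^k=0$ at feasible points of a skew-symmetric problem, so $\rho=1$. ∎

**Corollary 4.1.** *For every $N$, there is a nonempty open set of problems with $n=3$ and positive definite $M$ on which the printed code of [9] has $\mu_N>0.99\mu_0$ and $\mu_N>1$. Here the code runs in exact arithmetic, with its shift and its default starting point, and with its iteration limit raised above $N$.*

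**Proof.** We take the run of Theorem 4.1, started so late that $\mu_0<0.501$, and multiply its data by $\Lambda$. After $y$ and $\mu$ are divided by $\Lambda$, the shift becomes $10^{-3}I/\Lambda$. The first $N$ iterations involve finitely many tests, and each is decided by a strict inequality in the unshifted run. By continuity, their outcomes are the same for a large $\Lambda$, for which the shift stays on. They are also the same for all data near the resulting problem. These data include an open set with positive definite $M$. ∎

### 4.2 Sharpness of the margin condition

**Theorem 4.3.** *Assume that $\psi(\alpha)\le C\alpha$ for some constant $C\ge0$ and all small $\alpha$. Then there are a monotone problem with $n=4$ and a strictly feasible starting point from which Algorithm 1 stalls.*

**Proof.** We choose $\mu^*\ge10^4(C+1)$ and apply Lemma 2.2 with

$$K=\operatorname{diag}\big(\tfrac{25}{87}ee^T,\,0\big),\qquad x^*=(1,1,1,8\mu^*-3)^T,\qquad y^*=e,\qquad t_k=2^{-\lfloor k/3\rfloor}/100.$$

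Thus $\mu_k\to\mu^*$. We take $\sigma_k=0.15\mu_k/\mu^*$ if $3$ divides $k$, and $\sigma_k=0.1$ otherwise.

At $(x^*,y^*)$, the Newton direction with target $\tau$ satisfies $\Delta x_1+\Delta y_1=\tau-1$ and $\Delta y_1=\frac{25}{29}\Delta x_1$. Hence $\Delta x_1-\Delta y_1=\frac2{27}(\tau-1)$. From (7) and $s_k\le6t_k$, we obtain for large $k$

$$g_k=-\tfrac29\sum_{j\ge k}h_j+\zeta_k,\qquad |\zeta_k|\le t_k/2.$$

Let $\kappa_k=\mu^*t_k/1080$, so that $\kappa_k\ge9t_k$. We choose $\bar b_k$ and $\bar c_k$ as in the following table, and write $\bar d_k=\bar c_k-2\bar b_k-g_k$. The entries are multiples of $\kappa_k$, up to errors $O(t_k^2)$.

| $k \bmod 3$ | $h_k$ | $\sum_{j\ge k}h_j$ | $\bar b_k$ | $\bar c_k$ | $\bar d_k+\zeta_k$ |
|---|---|---|---|---|---|
| 0 | 54 | 252 | 3 | 2 | 52 |
| 1 | 36 | 198 | 7 | 3 | 33 |
| 2 | 36 | 162 | 4 | 4 | 32 |

We have $\kappa_{k+1}=\kappa_k/2$ for $k\equiv2\pmod3$, and $\kappa_{k+1}=\kappa_k$ otherwise. The table therefore gives

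$$\begin{aligned}
E_k^1&=2\bar d_{k+1}-4\bar b_k-h_k+O(t_k^2)=-2\zeta_{k+1}+O(t_k^2),\\
E_k^2&=\bar c_k+\bar d_k-h_k+O(t_k^2)=-\zeta_k+O(t_k^2).
\end{aligned}$$

Lemma 2.3 with $\omega_k=2t_k$ changes $\bar b_k$ and $\bar c_k$ by at most $6t_k$. Hence $b_k,c_k,d_k\ge\kappa_k$ for large $k$.

In the first three indices, all components of $z^{k+1}$ are at least $\kappa_k/2$, and all components of $z^k$ are at most 4. Their ratios are thus at least $\kappa_k/8>C\alpha_k$. In the fourth index, the ratios tend to one. So condition 1 of Lemma 2.1 holds for large $k$.

It remains to match the rule for $\sigma_k$. We apply (6) with $\Lambda=0.15/\mu^*$ and $D^{-1}=\operatorname{diag}(0.01,0.01,0.07,1)$. Now $\mu_k\to0.15$. The displacement $\|x^{k+1}-x^k\|_\infty$ tends to $0.14$ along $k\equiv2\pmod3$, and to $0.07$ along the other indices. We start at a large multiple of three. Then step 1 selects $\sigma_k=\mu_k$ if $3$ divides $k$, and $\sigma_k=0.1$ otherwise. These are the prescribed values, so Lemma 2.1 applies. ∎

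### 4.3 An exponential lower bound for rational data

The preceding examples are defined through fixed points in sequence spaces. The next example is given by rational formulas.

**Theorem 4.4.** *For every sufficiently large integer $j$, there is a strictly feasible monotone problem with $n=3$, $q=0$ and rational data of bit length $O(j)$ which has the following property. Algorithm 1 with $\psi=0$, run from the default starting point, satisfies*

$$\mu_k>\mu_0/2>1/2\qquad\text{for all } k\le66\cdot2^j.$$

*Along these steps, (2) holds with some $\gamma=\Theta(4^{-j})$. In particular, halving the gap can take $\Omega(\gamma^{-1/2})$ iterations in a fixed dimension.*

**Proof.** We set

$$t=\frac{2^{-j}}{100},\qquad \alpha=\frac t{1+t},\qquad \lambda=1-\frac{3\alpha}8,\qquad \varepsilon=\frac\alpha{4\lambda},\qquad \delta=\frac\varepsilon5.$$

For unknown numbers $b$ and $c$, let

$$X=(c+1+\delta,\ c+2-\delta,\ c)^T,\qquad Y=3(b+1,\ b,\ b+\delta)^T,\qquad \xi=1+c,\qquad \eta=1+3b+\delta.$$

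Then $Y=M_0X$ for $M_0=R+\frac{\eta}{3\xi}ee^T$, and $X^TY=3\xi\eta$. The vector

$$F=\tfrac13\big(Y\circ PX+X\circ PY-(2-\varepsilon)X\circ Y\big)-\varepsilon bc\,e$$

is affine in $(b,c)$. Its components are

$$\begin{aligned}
F_1&=(1+\varepsilon-2\delta+\varepsilon\delta)b-(1-\varepsilon)c+\varepsilon-3\delta+\varepsilon\delta,\\
F_2&=-(1-\varepsilon)(2-\delta)b+\delta c+(2-\delta)\delta,\\
F_3&=(1+\delta)b+(1-\delta+\varepsilon\delta)c+(1+\delta)\delta.
\end{aligned}$$

We define $(b,c)$ by the linear system $F_1=F_2=F_3$. To first order, it reads

$$b-c+2\delta=-2b+2\delta=b+c+\delta.$$

So it is nonsingular for large $j$, and $b=\delta/6+O(\delta^2)$, $c=\delta/2+O(\delta^2)$. In particular, $X>0$, $Y>0$, and $M_0$ is positive semi-definite.

Adding the three components gives $e^TF+3\varepsilon bc=\varepsilon\xi\eta$. Since they are equal and $\lambda(2-\varepsilon)=2-\alpha$, we obtain

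$$\lambda(Y\circ PX+X\circ PY)=(2-\alpha)X\circ Y+\tfrac14\alpha\xi\eta\,e.$$

This is equation (5) with $\sigma=1/2$. The matrix $M=2M_0$ commutes with $P$. Therefore

$$x^k=\lambda^kP^kX,\qquad y^k=2\lambda^kP^kY$$

is a strictly feasible Newton sequence for $(M,0)$, with $\alpha_k=\alpha$, $\sigma_k=1/2$ and $\mu_k=\lambda^{2k}\xi\eta$. We have $\mu_0>1$. For $k\le66\cdot2^j$, we also have $\lambda^{2k}\ge1-\frac34k\alpha>\frac12$.

Condition 2 of Lemma 2.1 holds because $(u^k)^TMu^k=6(1-\lambda)^2\mu_k$. Condition 3 holds because $\lambda X_3/X_2=O(\delta)$. We apply (6) with $\Lambda=1$ and $D=\operatorname{diag}(X)/10$. Then $z^0$ is the default starting point. In the stated range of $k$, the displacements exceed $0.1$ and $\mu_k>1/2$. Hence Lemma 2.1 applies. The entries of $DMD$ are fixed rational functions of $t$ with rational coefficients, so they have bit length $O(j)$.

Finally, $\min_iw_i^k=\Theta(\delta^2)\mu_k$. Along a step, each function $\log(x_iy_i)$ is concave, so each product is at least the smaller of its two end values. The function $\mu$ is convex along the step, so it is at most $\mu_k$. This gives (2) with $\gamma=\Theta(\delta^2)=\Theta(4^{-j})$. ∎

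## 5 Conclusions

We have shown that the centrality assumption in the convergence theorems of [9] cannot be dropped, even for linear programs and for the default starting point. On feasible monotone problems, it can be dropped when $n\le2$, or when the matrix is symmetric or positive definite. In general, it can be replaced by a margin test with $\psi(\alpha)/\alpha\to\infty$, for example $\psi(\alpha)=\sqrt\alpha/2$, and this order is sharp. Without a margin, the method is not polynomial in the bit length, even for $n=3$.

The infinite stalls occur in exact arithmetic for specially chosen real data, and we do not claim that they survive rounding. They are therefore consistent with the good numerical results of [9]. For the printed code with its temporary shift, we have proved that the first phase ends and that arbitrarily many iterations can pass with almost no progress. We have not decided whether its second phase can stall forever from the point which the first phase delivers. It also remains open whether Algorithm 1 with $\psi=0$ converges for almost all feasible monotone data.
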